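\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\poly}{\mathrm{poly}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Saturation of shallow neural networks on smooth and sparse functions: the uniform rate for each support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial sparseness is widely regarded as a feature that deep neural networks can exploit and shallow ones cannot. We determine to what extent this is true in the uniform norm. For $r$-smooth functions supported on an arbitrary union $S$ of grid cubes well inside $[0,1]^d$, we prove that shallow sigmoidal nets with $n$ neurons and polynomially bounded parameters have the rate $(\V_r(S)/n)^{r/d}$, up to logarithmic factors, once $n$ reaches the number of grid cubes. Here $\V_r(S)$ is an explicit geometric quantity. The lower bound holds for every activation function whose variation grows at most polynomially. Deep nets have the same rate with the volume $|S|$ in place of $\V_r(S)$. If $r\le d/2$, the two rates agree for every support, so that depth is unnecessary. If $r>d/2$, shallow nets saturate: on scattered supports they gain only the factor $|S|^{1/2}$, whereas two hidden layers gain $|S|^{r/d}$. As a consequence we obtain the rate of shallow nets on the class of functions that are $s$-sparse in $N^d$ partitions, for all $r$, $s$ and $N$.
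\end{abstract}

\begin{keyword}
Approximation theory, shallow nets, deep nets, sparse approximation, saturation, depth separation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic task in the theory of machine learning is to identify the features of data that call for deep neural networks (deep nets), as opposed to networks with one hidden layer (shallow nets). Approximation theory makes this precise by comparing the numbers of parameters that the two kinds of nets need for a given accuracy. Well-known separations \cite{Eldan,Venturi} are obtained by letting the dimension $d$ grow. In a fixed dimension, smoothness alone is handled well by shallow nets. Mhaskar \cite{Mhaskar} obtained the order $n^{-r/d}$ for $r$-smooth functions with $n$ neurons, and Fu and Wang \cite{Fu} recently reached this order in $L^2$ Sobolev spaces with weights of polynomial size.

A natural candidate for a separation in fixed dimension is spatial sparseness, which means that the target vanishes outside $s$ of the $N^d$ cubes of a partition. Chui, Li and Mhaskar \cite{Chui1994} showed that Heaviside nets need two hidden layers for localized approximation. Building on localized approximation, Lin \cite{Lin} constructed nets with two hidden layers for sparse functions of smoothness $r\le1$. That construction saturates, in the sense that further smoothness does not improve it. Liu \cite{Liu} removed the saturation by means of a third hidden layer, obtaining the uniform error $O(n^{-r/d})$ for all $r$ with $n\ge cN^d$ parameters of polynomial size. Chui, Lin, Zhang and Zhou \cite{CLZZ} treated the same class with deep ReLU nets.

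These works construct deep nets. Their evidence against shallow nets is the qualitative failure of localized approximation, which gives no rate. They therefore leave their motivating questions open. How much can a shallow net gain from sparseness? For which supports is depth necessary? Is saturation a defect of particular constructions, or of shallow nets as such?

In this paper we answer these questions, up to logarithmic factors, in the setting of \cite{Liu}: uniform norm, parameters of polynomial size, and $n\ge N^d$. We find the rate of shallow nets for each individual support. Up to smoothness $d/2$, one hidden layer exploits sparseness as well as any fixed number of layers, whatever the shape of the support. Beyond $d/2$ there is a saturation that no choice of activation function avoids, and its extent is given by a geometric formula. The upper bound rests on a decomposition of the support by linear density and on stratified sampling of the Radon inversion formula. The lower bound rests on counting neurons in Fourier sectors.

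\section{Main results}

Let $d\ge2$ and $I^d=[0,1]^d$. We write $\|x\|$ for the Euclidean norm, $|Y|$ for Lebesgue measure, and $\|f\|_\infty$ for the supremum of $|f|$ on $I^d$. For $B\ge1$, denote by $\mathcal F_{\sigma,n,B}$ the set of shallow nets
\[
g(x)=\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i)
\]
in which all $c_i$, $b_i$ and entries of $w_i$ lie in $[-B,B]$. The letters $C,c$ denote positive constants depending only on $d,r,c_0,\sigma$, and $\poly(n)$ stands for $Cn^C$. In particular, constants never depend on $n$, $N$, $B$ or the support.

\subsection{Sparse approximation for shallow nets}

Let $r=k+\gamma$ with $k\in\mathbb N_0$ and $0<\gamma\le1$. A function on $I^d$ is $(r,c_0)$-smooth if its partial derivatives of order at most $k$ are bounded by $c_0$, and those of order $k$ are $\gamma$-H\"older continuous with constant $c_0$. Divide $I^d$ into $N^d$ closed cubes of side $1/N$, called \emph{cells}. For a union $S$ of cells, let $\Lip(S,r,c_0)$ be the set of $(r,c_0)$-smooth functions that vanish outside $S$. The class $\Lip(N,s,r,c_0)$ of \cite{Lin,Liu,CLZZ} is the union of these sets over all $S$ with $s$ cells. (Our bound on the lower derivatives is a normalization. Up to a constant, it is automatic when $s<N^d$.)

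Two quantities describe the geometry of a nonempty union $Y$ of cells. The first is the harmonic mean of the distance between two of its points,
\[
\lambda(Y)=|Y|^2\Big(\int_Y\int_Y\frac{dx\,dy}{\|x-y\|}\Big)^{-1}.
\]
The second is its density $|Y|/|Y^R|$ in the neighborhood $Y^R=\{x\in\R^d:\operatorname{dist}(x,Y)\le R\}$. We define the \emph{effective volume} of $S$ by
\begin{equation}\label{V}
\V_r(S)=\max_{Y\subset S}\ \max_{1/N\le R\le1}\ \lambda(Y)\,R^{d-1}\Big(\frac{|Y|}{|Y^R|}\Big)^{\alpha},
\qquad \alpha=\min\Big\{1,\frac d{2r}\Big\},
\end{equation}
where $Y$ runs over the nonempty unions of cells of $S$.

We use three assumptions. The first keeps the support away from the boundary, and will be dropped in Corollary \ref{cor2}.

\medskip\noindent{\bf Assumption 1}
$S$ is a nonempty union of cells contained in $[1/4,3/4]^d$.

\medskip\noindent{\bf Assumption 2}
$\sigma:\R\to\R$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It extends holomorphically to a strip around $\R$ in which $|\sigma'(z)|\le Ce^{-c|\operatorname{Re}z|}$.

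\medskip\noindent{\bf Assumption 3}
The total variation of $\sigma$ on $[-T,T]$ is at most $CT^C$ for $T\ge1$.

\medskip
Assumption 2 holds for the logistic and Gompertz functions, and for the normalized hyperbolic tangent and error function. Assumption 3 is much weaker. It covers all Lipschitz functions, all monotone sigmoidal functions including the Heaviside function, and all powers of the ReLU.

Our main results are the following matching estimates, which are proved in Section 4.

\begin{theorem}\label{upper}
Let $r>0$ and $n\ge N^d$. Under Assumptions 1 and 2, for every $f\in\Lip(S,r,c_0)$ there is a shallow net $g$ with at most $Cn\log^C(2n)$ neurons and parameters bounded by $\poly(n)$ such that
\[
\|f-g\|_\infty\le C\Big(\frac{\V_r(S)}n\Big)^{r/d}.
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $r>0$, $n\ge N^d$ and $B\ge1$. Under Assumptions 1 and 3, there is $f\in\Lip(S,r,c_0)$ such that every $g\in\mathcal F_{\sigma,n,B}$ satisfies
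\[
\|f-g\|_\infty\ge\frac{c}{\log^{3r}(2nB)}\Big(\frac{\V_r(S)}n\Big)^{r/d}.
\]
\end{theorem}

Formula (\ref{V}) can be read as follows. To reproduce oscillations of frequency $m$ on $Y$ and cancel them on the rest of $Y^R$, a shallow net needs about $(mR)^{d-1}$ directions, and about $m\lambda(Y)$ neurons in each direction. With fewer neurons, a fixed fraction of the energy of the target remains in the error. The net can spread this error over $Y^R$, but that lowers its height by at most the factor $(|Y|/|Y^R|)^{1/2}$. Theorem \ref{upper} says that there is no obstruction besides this one and metric entropy.

Theorem \ref{lower} loses only a factor $n^{o(1)}$ for parameters as large as $\exp(n^{o(1)})$. Some bound on the parameters is necessary, since without one a special sigmoidal function is as good as arbitrary ridge functions \cite{MP}.

\subsection{Comparison with deep nets}

The benchmark for deep nets follows from standard arguments, which we include for completeness.

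\begin{proposition}\label{deep}
Let $r>0$ and $n\ge N^d$, and let Assumptions 1 and 2 hold. Every $f\in\Lip(S,r,c_0)$ is approximated with uniform error $C(|S|/n)^{r/d}$ by a net with two hidden layers and at most $Cn$ nonzero parameters, all bounded by $\poly(n)$. Conversely, nets with at most $l$ hidden layers and at most $n$ nonzero parameters bounded by $B\ge1$ have worst-case error at least $c_l\big(|S|/(n\log(2nB))\big)^{r/d}$ on this class.
\end{proposition}

Thus, up to logarithms, a shallow net needs $\V_r(S)/|S|$ times as many parameters as a deep net. We shall see that
\begin{equation}\label{Vbounds}
\frac{c\,|S|}{\log^3(2N)}\le\V_r(S)\le C|S|^\alpha .
\end{equation}
Since $\alpha=1$ for $r\le d/2$, depth brings at most a logarithmic gain in this range.

\begin{corollary}\label{cor1}
Let $0<r\le d/2$ and $n\ge N^d$, and let Assumption 1 hold. Suppose that $\sigma$ satisfies Assumption 2 or is the ReLU. Then every $f\in\Lip(S,r,c_0)$ is approximated with uniform error $C(|S|/n)^{r/d}$ by a shallow net with at most $Cn\log^C(2n)$ neurons and parameters bounded by $\poly(n)$.
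\end{corollary}

The next corollary settles the class of \cite{Lin,Liu,CLZZ}, and shows that the threshold $d/2$ is sharp.

\begin{corollary}\label{cor2}
Let $1\le s\le N^d\le n$, $\rho=s/N^d$ and $\mu=\min\{1,s/N\}$. Theorems \ref{upper} and \ref{lower} hold for the class $\Lip(N,s,r,c_0)$, without Assumption 1, when $(\V_r(S)/n)^{r/d}$ is replaced by
\begin{equation}\label{phase}
n^{-r/d}\times
\begin{cases}
\rho^{r/d}, & 0<r\le\frac d2,\\[2pt]
\rho^{1/2}\mu^{r-d/2}, & \frac d2\le r\le\frac{d^2}{2(d-1)},\\[2pt]
\rho^{1/2}\mu^{r/d}, & r\ge\frac{d^2}{2(d-1)}.
\end{cases}
\end{equation}
\end{corollary}

For $s\ge N$ the gain of shallow nets from sparseness is $\rho^{\min\{r/d,1/2\}}$. It stops improving at $r=d/2$, while the gain $\rho^{r/d}$ of two hidden layers never does. For example, let $d=2$, $s=N$ and $n=N^2$. For $r=1$ both kinds of nets have error about $N^{-3/2}$. For $r=2$ deep nets have error about $N^{-3}$ and shallow nets about $N^{-5/2}$.

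For a particular support, saturation may set in later than $d/2$. We illustrate this with supports that resemble a set of dimension $\beta$.

\begin{corollary}\label{cor3}
Let Assumption 1 hold, and let $0\le\beta<d$ and $a\ge1$. Suppose that $|S|\ge a^{-1}N^{\beta-d}$, and that every ball of radius $R\in[1/N,1]$ meets $S$ in measure at most $aN^{\beta-d}R^\beta$. Then, up to a factor $C(a)\log^3(2N)$, the ratio $\V_r(S)/|S|$ equals
\[
\max\big\{1,\ N^{(d-\beta)(1-\alpha)-(1-\beta)_+}\big\}.
\]
Hence depth saves a positive power of $N$ if and only if
$r>\frac d2\max\big\{1,\frac{d-\beta}{d-1}\big\}$.
\end{corollary}

We have not optimized the logarithms, so the results are most informative when $N$ is at least a small power of $n$. They concern the uniform error on the whole cube. We do not claim that our shallow nets have the additional $n^{-T}$ smallness off the support that is obtained for deep nets in \cite{Liu}.

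\section{Related work}

The closest works are \cite{Lin,Liu,CLZZ}. They give upper bounds for deep nets, and \cite{Lin,CLZZ} also derive learning rates. The uniform error in \cite{Liu} is $O(n^{-r/d})$ with three hidden layers. Up to logarithms, (\ref{phase}) improves it by a power of $s/N^d$ with one hidden layer. The negative results in \cite{Chui1994,Chui1996} require the approximation to be localized in a prescribed way. We impose no such structure, and this is what makes Corollary \ref{cor1} possible. A qualitative precursor is the theorem of van Nuland \cite{Nuland} that shallow nets approximate functions vanishing at infinity uniformly on $\R^d$.

Rates of shallow nets on Sobolev and Besov classes are studied in \cite{Mhaskar,Petrushev,MM,MSX,Fu,LMX,Wang}. The result nearest to our upper bound is that of Mao, Siegel and Xu \cite{MSX}. Using \cite{Siegel}, they bound the uniform error of ReLU$^j$ nets by $Cn^{-r/d}\|f\|_{H^r}$ at $r=(d+2j+1)/2$. This corresponds to the right side of (\ref{Vbounds}). Such an estimate does not see the shape of the support, and it has no analogue for $r\le d/2$, where $H^r$ contains unbounded functions. A separation in fixed dimension in terms of a norm budget, rather than the number of neurons, is proved in \cite{Norm}. We know of no earlier matching uniform bounds for shallow nets on sparse classes.

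Several of our tools are borrowed. Constructions of shallow nets from Radon inversion and quadrature appear in \cite{Petrushev,MSX,Fu}. Stratified sampling of neurons goes back to Makovoz \cite{Makovoz}; see also \cite{KB}. Eldan and Shamir \cite{Eldan} used random signs, and the fact that a windowed ridge function has its spectrum in a tube. The control of projections by Riesz energy is classical \cite{Mattila}. Proposition \ref{deep} uses localized Taylor polynomials as in \cite{Liu,DeRyck}. What is added here is the decomposition in Lemma \ref{decomp}, which assigns to each part of an arbitrary support the right number of directions, and a lower bound that counts neurons within each direction on a window adapted to the support.

\section{Proofs}

Replacing $n$ by $\max\{n,n_0\}$ affects only constants, so we assume that $n$ is large. We put $L=\log n$ in upper bounds and $L=\log(nB)$ in lower bounds. We write $A\lessapprox A'$ for $A\le CL^CA'$. A quantity is \emph{negligible} if it is $O(e^{-aL})$ for every fixed $a$, uniformly in the data. An example is $e^{CL-cL^{3/2}}$. Under Assumption 1, functions in $\Lip(S,r,c_0)$ are extended by zero to $\R^d$.

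Let $dw$ be the uniform probability measure on $\mathbb S^{d-1}$. For $y\ne0$ and $a>0$,
\begin{equation}\label{band}
\int_{\{|w\cdot y|\le a\}}dw\le Ca/\|y\| .
\end{equation}
For $0<\delta\le1$, the \emph{$\delta$-caps} are the Voronoi regions of a maximal $\delta/2$-separated subset of the sphere. They have positive measure and diameter at most $\delta$. There are at most $C\delta^{1-d}$ of them, and a ball of radius $2\delta$ meets at most $C$ of them.

We use $\widehat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. A \emph{Gevrey cut-off} is a compactly supported function whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. We use the standard facts that radial plateau functions of this kind exist, that the class is stable under multiplication by functions analytic near the support, and that the Fourier transform of a Gevrey cut-off is $O(e^{-c\sqrt{\|\xi\|}})$.

\subsection{Localized ridge atoms for shallow nets}

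Fix real even functions $\psi$ on $\R$ and $\Phi,\Psi$ on $\R^d$ whose Fourier transforms are radial Gevrey cut-offs, as follows:
\begin{itemize}
\item $\widehat\psi=1$ on $[-2,2]$, with support in $[-3,3]$;
\item $\widehat\Phi=1$ for $\|\xi\|\le1/2$, with support in $\|\xi\|\le1$;
\item $\widehat\Psi=1$ for $1/4\le\|\xi\|\le1$, with support in $1/8\le\|\xi\|\le2$.
\end{itemize}
Put $\Phi_m=m^d\Phi(m\,\cdot)$ and $\Psi_m=m^d\Psi(m\,\cdot)$. An \emph{atom} is the composition of $\psi$ with an affine function. The first lemma shows that an atom costs few neurons.

\begin{lemma}\label{atom}
Under Assumption 2, for $0<\delta\le1/2$ there is a univariate shallow net within $\delta$ of $\psi$ on $\R$, whose number of neurons and parameters are bounded by $C\log^3(1/\delta)$.
\end{lemma}

\begin{proof}
The function $\omega(u)=\sigma(u)-\sigma(u-1)$ is holomorphic and exponentially decaying in a strip. Hence $\widehat\omega$ is analytic near $\R$ and decays exponentially. Also $\widehat\omega(0)=1$. Fix $\Lambda$ so large that the Fourier transform of $\omega_\Lambda=\omega(\Lambda\,\cdot)$ has no zero in $[-4,4]$. Define the real function $p$ by $\widehat p=\widehat\psi/\widehat{\omega_\Lambda}$. Then $\psi=p*\omega_\Lambda$ and $|p(y)|\le Ce^{-c\sqrt{|y|}}$.

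As $\widehat p$ has compact support, the Fourier transform of $y\mapsto p(y)\omega_\Lambda(u-y)$ decays exponentially, uniformly in $u$. For $0<h\le1$, Poisson summation therefore gives
\[
\psi(u)=h\sum_{j\in\Z}p(jh)\,\omega_\Lambda(u-jh)+O(e^{-c/h}).
\]
Take $1/h=C\log(1/\delta)$, and keep the terms with $|jh|\le C\log^2(1/\delta)$.
\end{proof}

The next lemma is the Radon inversion formula with discrete offsets.

\begin{lemma}\label{radon}
Let $m\ge1$ and $z\in\R^d$. Let $F\in L^1(\R^d)$ be real, with $\widehat F$ supported in $\|\xi\|\le2m$. For a suitable constant $c_d$, put
\[
G(w,u)=c_d\int_\R|\zeta|^{d-1}\widehat F(\zeta w)e^{i\zeta(u+w\cdot z)}d\zeta,\qquad a(w,b)=G(w,b/m).
\]
Then $G$ is real, $|G|\le Cm^d\|F\|_1$, and
\begin{gather}
F(x)=\int G(w,w\cdot(x-z))\,dw=\sum_{b\in\Z}\int a(w,b)\,\psi(mw\cdot(x-z)-b)\,dw,\label{rep}\\
\sum_{b\in\Z}\int a(w,b)^2dw=m\iint G(w,u)^2\,du\,dw\le Cm^d\|F\|_2^2.\label{planch}
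\end{gather}
If $F=\Psi_m*h$, where $h$ vanishes outside the ball with center $z$ and radius $\varrho$, then
\begin{equation}\label{tail}
|a(w,b)|\le Cm^d\|h\|_1e^{-c\sqrt{|b|}}\qquad(|b|\ge2m\varrho).
\end{equation}
\end{lemma}

\begin{proof}
The first equality in (\ref{rep}) is Fourier inversion in polar coordinates, and it fixes $c_d$. The second follows from the identity $\sum_be^{iyb}\psi(u-b)=e^{iyu}$ for $|y|\le2$, which is Poisson summation.

The function $G(w,\cdot)$ has its spectrum in $[-2m,2m]\subset[-\pi m,\pi m]$. So Parseval's identity gives the equality in (\ref{planch}). The inequality follows from Plancherel's theorem, the bound $|\zeta|^{2d-2}\le(2m)^{d-1}|\zeta|^{d-1}$ on the spectrum, and polar coordinates.

If $F=\Psi_m*h$, then $a(w,b)=m^d\int h(y)K(b-mw\cdot(y-z))\,dy$, where $\widehat K(\zeta)$ is a constant multiple of $|\zeta|^{d-1}\widehat\Psi(\zeta w)$. This is a Gevrey cut-off independent of $w$, and (\ref{tail}) follows.
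\end{proof}

We discretize (\ref{rep}) in two ways. The first is essentially exact, but needs very small caps.

\begin{lemma}\label{exact}
Let $U\subset\mathbb S^{d-1}$ be a cap of diameter at most $1/m$, and let $z\in[0,2]^d$, $b\in\Z$ and $a\in L^1(U)$. On $I^d$, the function $\int_Ua(w)\psi(mw\cdot(x-z)-b)\,dw$ agrees with a combination of at most $CL^d$ atoms of the same form, up to $\|a\|_1$ times a negligible quantity. The absolute values of the coefficients sum to at most $\|a\|_1$.
\end{lemma}

\begin{proof}
Let $\kappa=\lceil L\rceil$. For $x\in I^d$, the argument of $\psi$ varies by at most $2\sqrt d$ on $\overline U$. Moreover $|\psi^{(\kappa)}|\le C3^\kappa$. By Taylor's formula, the atom differs on $\overline U$ from a polynomial in $w$ of degree less than $\kappa$ by at most $C(6\sqrt d)^\kappa/\kappa!$, which is negligible. By Carath\'eodory's theorem, each of the measures $a_\pm\,dw$ can be replaced by a positive measure on at most $\kappa^d+1$ points of $\overline U$ with the same integrals of all such polynomials. In particular its mass is preserved.
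\end{proof}

The second is random, and allows caps of any size.

\begin{lemma}\label{sample}
Let $(\Theta,\nu)$ be a finite measure space, partitioned into at most $q$ measurable strata $U$. For $\theta\in\Theta$, let $\psi_\theta$ be a function on $I^d$, measurable in $\theta$, which is bounded by $C$ and $Cm$-Lipschitz, where $m\ge1$. Put
\[
v(x)=\sum_U\inf_{y\in\R}\int_U|\psi_\theta(x)-y|^2d\nu(\theta).
\]
For every $a\in L^2(\nu)$ there is $g=\sum_ic_i\psi_{\theta_i}$, with at most $Cq\log(2q)$ terms and $\sum|c_i|\le\|a\|_1$, such that for all $x\in I^d$,
\[
\Big|\int a(\theta)\psi_\theta(x)\,d\nu-g(x)\Big|\le C\log^2(2qm)\,\|a\|_2\Big(\sqrt{\frac{v(x)}q}+\frac{\sqrt{\nu(\Theta)}}q\Big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $\nu(\Theta)=\|a\|_2=1$. The sets $\{|a|\le1/q\}$ and $\{|a|>q\}$ contribute at most $C/q$ to the integral. The remainder splits into at most $C\log(2q)$ sets $E$, on each of which $a$ has constant sign and $\tau<|a|\le2\tau$ for some $\tau$. Fix one such set. Put $A=\int_E|a|\,d\nu$ and $A_U=\int_{E\cap U}|a|\,d\nu$, and note that $A\le\min\{1,1/\tau\}$.

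For each $U$ with $A_U>0$, draw $n_U=\lceil qA_U/A\rceil$ points of $E\cap U$ with law $|a|\,d\nu/A_U$, all draws being independent. Give each the coefficient $\pm A_U/n_U$, with the sign of $a$. The resulting sum has at most $2q$ terms and mean $\int_Ea\psi_\theta(x)\,d\nu$. Its coefficients are at most $A/q\le1/q$ in absolute value, and its variance is at most
\[
\frac Aq\sum_U\inf_y\int_{E\cap U}|a|\,|\psi_\theta(x)-y|^2d\nu\le\frac{2v(x)}q .
\]
Apply Bernstein's inequality and a union bound on a grid of mesh $1/(qm)$. We obtain a realization whose error at each grid point is at most $C\log(2qm)(\sqrt{v(x)/q}+1/q)$. Moving $x$ to the nearest grid point changes each $\psi_\theta(x)$ by at most $C/q$. It therefore changes both the error and $\sqrt{v(x)}$ by at most $C/q$. Summing over the sets $E$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

A \emph{scale} is a number $\ell=2^i/N$ with $0\le i\le\lceil\log_2N\rceil$. The largest scale $\ell_*$ lies in $[1,2)$. An \emph{$\ell$-block} is a cube $\ell(j+I^d)\subset[0,\ell_*]^d$ with $j\in\Z^d$. When we partition unions of cells, we ignore their boundaries. Allowing $1<R\le2$ in (\ref{V}) changes $\V_r(S)$ by at most a factor $2^{d-1}$.

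\begin{lemma}\label{decomp}
Let $0<\eta\le1$. The set $S$ can be partitioned into at most $C\log^4(2N)$ unions of cells $Y$, each equipped with two scales $\ell$ and $t$, so that the following holds. If $Q_1,\dots,Q_J$ are the $\ell$-blocks that contain cells of $Y$, then
\begin{enumerate}
\item[(a)] $|Y\cap Q_j|\ge|Y|/(2J)$ for every $j$;
\item[(b)] $J\ell\,t^{d-1}\le C\log(2N)\,\eta^{-2\alpha}\,\V_r(S)$;
\item[(c)] either $t\ge1$, or $|Y\cap Q|\le2^d\eta^2t^{d-1}R$ for every $R$-block $Q$ with $R\ge\max\{\ell,t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We perform two greedy selections.

\emph{First selection.} Let $\delta$ decrease through the numbers $2^iN^{1-d}$, from the one in $[1,2)$ down to $N^{1-d}$. Let $S'$ denote the part of $S$ not yet removed. At stage $\delta$, take the scales $\ell$ in turn, and remove $S'\cap Q$ for every $\ell$-block $Q$ with $|S'\cap Q|\ge\delta\ell$. Call the removed sets \emph{clusters}, and let $Z_{\delta,\ell}$ be their union.

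At the start of stage $\delta$, every $R$-block $Q$ satisfies $|S'\cap Q|\le2\delta R$. This is trivial at the first stage, and is ensured by the preceding stage afterwards. Nothing survives the last stage, since a cell has measure $N^{1-d}\cdot N^{-1}$. So $S$ is partitioned into at most $C\log^2(2N)$ sets $Z_{\delta,\ell}$, and each cluster of $Z_{\delta,\ell}$ has measure in $[\delta\ell,2\delta\ell]$.

Let $Y$ be any union of $J$ clusters of $Z_{\delta,\ell}$. Then (a) holds. For $x\in Y$, consider $\int_Y\|x-y\|^{-1}dy$. The ball of radius $1/N$ about $x$ contributes at most $CN^{1-d}\le C\delta$. Each of the $C\log(2N)$ dyadic shells outside it contributes at most $C\delta$. Therefore
\begin{equation}\label{length}
\lambda(Y)\ge\frac{|Y|}{C\delta\log(2N)}\ge\frac{J\ell}{C\log(2N)}.
\end{equation}

\emph{Second selection.} Fix $Z=Z_{\delta,\ell}$, and let $Z'$ denote the part of $Z$ not yet removed. Let $t$ decrease through the scales. At stage $t$, take the scales $R\ge\max\{\ell,t\}$ in turn, and remove $Z'\cap Q$ for every $R$-block $Q$ with
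\[
|Z'\cap Q|\ge\eta^2t^{d-1}R.
\]
The set removed for a given pair $(t,R)$, if nonempty, is one of our pieces $Y$. It is a union of clusters, because $R\ge\ell$. Nothing survives the step $t=1/N$, $R=\ell$, because each cluster has measure at least $N^{1-d}\ell$. This gives a partition with the stated number of pieces.

If $t<1$, then stage $2t$ has been completed. Hence $|Y\cap Q|\le\eta^2(2t)^{d-1}R'$ for every block $Q$ of side $R'\ge\max\{\ell,2t\}$. For a block of side $t\ge\ell$, apply this to its parent. This proves (c).

Finally, $Y$ lies in at most $|Y|/(\eta^2t^{d-1}R)$ blocks of side $R$. Hence $(t/R)^{d-1}\le3^d\eta^{-2}|Y|/|Y^R|$. Since also $t/R\le1$ and $\alpha\le1$, we get
\[
t^{d-1}\le3^dR^{d-1}\eta^{-2\alpha}\big(|Y|/|Y^R|\big)^\alpha.
\]
Together with (\ref{length}), this gives (b).
\end{proof}

\begin{lemma}\label{vol}
For every union of cells $Y$ and $0<R\le1$, we have
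\begin{equation}\label{lamR}
\lambda(Y)R^{d-1}\le C|Y^R|.
\end{equation}
Moreover, (\ref{Vbounds}) holds.
\end{lemma}

\begin{proof}
At most $C|Y^R|R^{-d}$ cubes $Q$ of a grid with cubes of diameter $R$ meet $Y$. By the Cauchy--Schwarz inequality,
\[
\int_Y\int_Y\frac{dx\,dy}{\|x-y\|}\ge\frac1R\sum_Q|Y\cap Q|^2\ge\frac{c|Y|^2R^{d-1}}{|Y^R|}.
\]
This is (\ref{lamR}). It bounds each term in (\ref{V}) by $C|Y^R|^{1-\alpha}|Y|^\alpha\le C|S|^\alpha$.

For the other inequality, choose $Y=Z_{\delta,\ell}$ with $|Y|\ge c|S|/\log^2(2N)$, and $R=\min\{\ell,1\}$. Then $|Y^R|\le3^dJ\ell^d$. By (\ref{length}) and $\alpha\le1$, we obtain $\V_r(S)\ge c|Y|/\log(2N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\varepsilon=(\V_r(S)/n)^{r/d}$. Taking one cell and $R=1/N$ in (\ref{V}) shows that $\V_r(S)\ge cN^{-d}$. Hence $\varepsilon^{-1/r}\le Cn$, and negligible quantities are $O(\varepsilon)$ even after multiplication by a power of $n$. The proof has three steps.

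\emph{Step 1: frequency decomposition.}
The kernel $\Phi$ has integral $1$ and vanishing higher moments. So Taylor's formula gives $|f-\Phi_m*f|\le Cm^{-r}$ on $\R^d$. Let $m$ run over those of the numbers $2N,4N,\dots$ that are at most $\varepsilon^{-1/r}$, and put $F_m=(\Phi_m-\Phi_{m/2})*f$. There are at most $CL$ such levels, and
\begin{equation}\label{LP}
f=\Phi_N*f+\sum_mF_m+O(\varepsilon),\qquad|F_m|\le Cm^{-r}.
\end{equation}

Apply Lemma \ref{radon} to $\Phi_N*f$ with $m=N$ and $z=0$. The terms with $|b|>\sqrt dN+L^3$ are negligible on $I^d$. For each other $b$, apply Lemma \ref{exact} on every $1/N$-cap. This approximates $\Phi_N*f$ with negligible error by $\lessapprox N^d\le n$ atoms.

Now fix a level $m$, and put $\eta=\varepsilon m^r\le1$. We have $F_m=\Psi_m*F_m$, and $F_m$ is negligible at distance more than $L^3/N$ from $S$. Let $h$ equal $m^rF_m$ within that distance and $0$ elsewhere. Then $|h|\le C$, and $F_m-m^{-r}\Psi_m*h$ is negligible.

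Assign each point of the support of $h$ to a nearest cell of $S$. For a union $Y$ of cells, let $h_Y$ be the restriction of $h$ to the points assigned to cells of $Y$. Then $h=\sum_Yh_Y$, where $Y$ runs over the partition of Lemma \ref{decomp}.

\emph{Step 2: one piece.}
We show that $\Psi_m*h_Y$ can be approximated on $I^d$ with error $\lessapprox\eta$ by $\lessapprox n$ atoms. Let $\ell$, $t$ and $Q_j$ be as in Lemma \ref{decomp}. Let $z_j$ be the center of $Q_j$, and put $Y_j=Y\cap Q_j$. The function $h_{Y_j}$ is supported within distance $CL^3\ell$ of $z_j$, and $\|h_{Y_j}\|_2^2\lessapprox|Y_j|$.

Apply Lemma \ref{radon} to each $\Psi_m*h_{Y_j}$, with center $z_j$. By (\ref{tail}), the offsets with $|b|>b_*:=CL^3m\ell$ are negligible. Thus, up to a negligible error, $\Psi_m*h_Y=\int_\Theta a(\theta)\psi_\theta\,d\nu$, where
\[
\Theta=\{(j,w,b):1\le j\le J,\ w\in\mathbb S^{d-1},\ b\in\Z,\ |b|\le b_*\},
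\]
$\psi_\theta(x)=\psi(mw\cdot(x-z_j)-b)$, and $\nu$ is the product of $dw$ and counting measures. By (\ref{planch}),
\begin{equation}\label{sizes}
\|a\|_2^2\lessapprox m^d|Y|,\qquad\nu(\Theta)\lessapprox J\ell m.
\end{equation}

Form strata by fixing $j$ and $b$ and letting $w$ range over a $1/(mt)$-cap. Note that $mt\ge1$ and $m\ell\ge1$. Put $q_0=J\ell m^dt^{d-1}$. The number of strata is at most an integer $q$ with $q_0\le q\lessapprox q_0$. By (b) and $2\alpha\le d/r$,
\[
q\lessapprox m^d\eta^{-2\alpha}\V_r(S)\le m^d\eta^{-d/r}\V_r(S)=\varepsilon^{-d/r}\V_r(S)=n.
\]
If $t\ge1$, we apply Lemma \ref{exact} to each stratum and are done.

Let $t<1$. We use Lemma \ref{sample}, and must estimate $v(x)$. Put $D_j=\|x-z_j\|$ and $\psi^*(u)=\sup_{|y-u|\le1}(|\psi(y)|+|\psi'(y)|)$. On a stratum with index $j$, the argument of $\psi$ varies by at most $D_j/t$. In the definition of $v$, take $y=0$ if $D_j>t$, and take for $y$ a value of $\psi_\theta(x)$ on the stratum otherwise. The strata with index $j$ then contribute at most
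\[
\min\{1,D_j/t\}^2\int\sum_{|b|\le b_*}\psi^*(mw\cdot(x-z_j)-b)^2\,dw.
\]
The sum over $b$ is bounded, and is negligible unless $|w\cdot(x-z_j)|\le2b_*/m$. By (\ref{band}), the integral is $\lessapprox\min\{1,\ell/D_j\}$. With $R_0=\max\{\ell,t\}$, it follows that
\[
v(x)\lessapprox\sum_{j=1}^J\frac{\ell}{\max\{R_0,D_j\}}.
\]
The sets $Y_j$ with $D_j\le2^iR_0$ lie in at most $C$ blocks of side $\min\{2^iR_0,\ell_*\}$. By (c), their total measure is at most $C\eta^2t^{d-1}2^iR_0$. Summing over the $CL$ relevant values of $i$ and using (a), we obtain
\[
\frac{|Y|}J\sum_j\frac1{\max\{R_0,D_j\}}\le2\sum_j\frac{|Y_j|}{\max\{R_0,D_j\}}\le CL\,\eta^2t^{d-1}.
\]
Together with (\ref{sizes}) and $q\ge q_0$, this gives $\|a\|_2^2\,v(x)/q\lessapprox\eta^2$ for all $x\in I^d$.

For the other term in Lemma \ref{sample}, (a) and (c) give $|Y|/J\le C\eta^2t^{d-1}R_0$. Also $R_0/\ell\le mt$. Hence
\[
\frac{\|a\|_2^2\,\nu(\Theta)}{q^2}\lessapprox\frac{|Y|}{J\ell\,m^{d-1}t^{2d-2}}\le\frac{C\eta^2R_0}{\ell\,(mt)^{d-1}}\le C\eta^2 .
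\]
Lemma \ref{sample} now proves the claim of this step.

\emph{Step 3: summation.}
Multiply the approximants of Step 2 by $m^{-r}$, and sum over the pieces and the levels. Since $m^{-r}\eta=\varepsilon$, (\ref{LP}) gives an approximation of $f$ with error $\lessapprox\varepsilon$ by $\lessapprox n$ atoms. All their coefficients and affine parameters are bounded by $\poly(n)$. Replace each atom by the net of Lemma \ref{atom}, with $\delta$ a sufficiently large negative power of $n$. The result has $\lessapprox n$ neurons, parameters bounded by $\poly(n)$, and error $\lessapprox\varepsilon$. Applying this with $n\lceil L^{C'}\rceil$ in place of $n$, for a large constant $C'$, removes the logarithms from the error.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

From now on in this subsection $L=\log(nB)$. The activation function enters only through the following lemma.

\begin{lemma}\label{net}
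Under Assumption 3, the neurons $\sigma(w\cdot x+b)$ with parameters in $[-B,B]$ are bounded by $CB^C$ on $I^d$. They contain an $(nB)^{-3}$-net $\mathcal D$ in $L^2(I^d)$ with at most $e^{CL}$ elements.
\end{lemma}

\begin{proof}
On $[-(d+1)B,(d+1)B]$, the function $\sigma$ is the difference of two nondecreasing functions bounded by $H=CB^C$. The compositions of a fixed monotone function with affine functions form a VC-subgraph class, whose index depends only on $d$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. If such a class is bounded by $H$, then for $0<\delta<H$ it has a $\delta$-net of cardinality $(CH/\delta)^C$ in $L^2$ of any probability measure \cite[Theorem 2.6.7]{VW}. Take differences of the two nets. At the cost of doubling the radius, the centers can be chosen among the neurons.
\end{proof}

Our test functions are sums of bumps. Fix a smooth radial function $\varphi$ supported in $\|x\|<1/2$, with $\|\varphi\|_2=1$. Let $Y\subset S$ be a union of cells, and let $m$ be a multiple of $N$. Divide $Y$ into $M=m^d|Y|$ cubes of side $1/m$, with centers $y_i$. For $e\in\{-1,1\}^M$, put
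\[
\varphi_i(x)=\varphi(m(x-y_i)),\qquad f_e=\sum_{i=1}^Me_i\varphi_i.
\]
The supports are disjoint, so
\begin{equation}\label{test}
\|f_e\|_2^2=|Y|,\qquad\|\nabla f_e\|_2\le Cm|Y|^{1/2},\qquad cm^{-r}f_e\in\Lip(S,r,c_0).
\end{equation}

\begin{lemma}\label{entropy}
Let $n\ge N^d$. Suppose that a family $\mathcal G$ has a $1/n$-net in $L^2(I^d)$ with at most $e^{C_0nL}$ elements, where $C_0\ge1$. Then some $f\in\Lip(S,r,c_0)$ has uniform distance at least $c\big(|S|/(C_0nL)\big)^{r/d}$ from $\mathcal G$.
\end{lemma}

\begin{proof}
Take $Y=S$, and let $m$ be the least multiple of $N$ with $M>8C_0nL$. Then $M\le CC_0nL$. By the Varshamov--Gilbert bound, there are at least $e^{M/8}$ sign vectors, any two of which differ in at least $M/4$ places. The corresponding $f_e$ are $|S|^{1/2}$-separated in $L^2(S)$.

Suppose that each were uniformly within $1/4$ of an element of $\mathcal G$. Since $|S|\ge1/n$, each would be within $|S|^{1/2}/4+1/n<|S|^{1/2}/2$ of an element of the net in $L^2(S)$. These elements would be distinct, which is impossible. Now use (\ref{test}).
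\end{proof}

The main estimate is the following proposition. It applies even when the net has far more parameters than there are bumps.

\begin{proposition}\label{key}
Let Assumptions 1 and 3 hold. Let $Y\subset S$ be a union of cells, $1/N\le R\le1$ and $n\ge N^d$. Let $m$ be the least multiple of $N$ with
\begin{equation}\label{choice}
m^d\lambda(Y)R^{d-1}\ge C_1nL^{3d},
\end{equation}
where $C_1$ is a sufficiently large constant. Then there is a sign vector $e$ such that
\[
\|f_e-g\|_{L^2(Y^R\cap I^d)}\ge\tfrac12|Y|^{1/2}\qquad\text{for all }g\in\mathcal F_{\sigma,n,B}.
\]
\end{proposition}

\begin{proof}
We have $\lambda(Y)\ge c|Y|^{1/d}\ge c/N$, so $\log m\le CL$.

\emph{Step 1: neurons as Fourier tubes.}
Convolve the indicator of $Y^{R/8}$ with a dilated nonnegative Gevrey cut-off of integral $1$ supported in $\|x\|\le R/8$. The resulting function $\chi$ takes values in $[0,1]$, equals $1$ on $Y$, and is supported in $Y^{R/4}\subset I^d$. Moreover $|\widehat\chi(\xi)|\le Ce^{-c\sqrt{R\|\xi\|}}$.

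Write a neuron of $\mathcal D$ as $G(w\cdot x)$ with $\|w\|=1$, and use coordinates $x=bw+x'$ with $x'\perp w$. The Fourier transform of $\chi(x)G(w\cdot x)$ in $x'$ is $G(b)\widetilde\chi(b,\xi')$, where
\[
|\widetilde\chi(b,\xi')|\le\int_\R|\widehat\chi(\zeta w+\xi')|\,d\zeta\le CR^{-1}e^{-c\sqrt{R\|\xi'\|}}.
\]
Only an interval of $b$ of length at most $\sqrt d$ contributes. Put $W=L^3/R$. By Plancherel's theorem, the part of $\chi G$ with spectrum outside the tube $\{\operatorname{dist}(\xi,\R w)\le W\}$ has negligible $L^2$ norm.

For a set $T$ of frequencies, let $P_T$ be the corresponding orthogonal projection in $L^2(\R^d)$. Let $\Omega=\{\|\xi\|\le C_2m\}$. By (\ref{test}), we can fix $C_2$ so that
\begin{equation}\label{high}
\|f_e-P_\Omega f_e\|_2\le|Y|^{1/2}/8\qquad\text{for all }e.
\end{equation}
For each neuron in $\mathcal D$, project $\chi G$ onto the intersection of its tube with $\Omega$. Let $\mathcal D'$ be the set of these projections, and let $\Sigma_n$ be the set of linear combinations of $n$ of them. The outer coefficients of a net $g\in\mathcal F_{\sigma,n,B}$ have absolute sum at most $nB$. Hence there is $u_g\in\Sigma_n$ with
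\begin{equation}\label{ug}
\|P_\Omega(\chi g)-u_g\|_2\le2(nB)^{-2}\le|Y|^{1/2}/8.
\end{equation}

\emph{Step 2: sectors and crowded bumps.}
Cover $\Omega$ by disjoint \emph{sectors} $T$. One sector is the ball $\|\xi\|\le W$, and we take the whole sphere as its cap $U_T$. The others are the sets
\[
\{\xi:2^iW<\|\xi\|\le2^{i+1}W,\ \xi/\|\xi\|\in U_T\},
\]
where $i\ge0$, $2^iW<C_2m$, and $U_T$ is a $2^{-i}$-cap. There are at most $e^{CL}$ sectors. For every $w\in U_T$, the sector $T$ lies within distance $2W$ of $\R w$. A tube of radius $W$ about a line through the origin meets at most $C$ sectors for each $i$, and so at most $CL$ in all.

For a direction $w$, let $Z_i(w)$ be the number of $j$ with $|w\cdot(y_i-y_j)|\le1/m$. By (\ref{band}),
\[
\sum_i\int Z_i(w)\,dw\le\sum_{i,j}\frac C{1+m\|y_i-y_j\|}\le Cm^{2d-1}\int_Y\int_Y\frac{dx\,dy}{\|x-y\|}=\frac{C_3M^2}{m\lambda(Y)}.
\]
Call $i$ \emph{crowded} for $w$ if $Z_i(w)>A:=64C_3M/(m\lambda(Y))$. By Markov's inequality, the number $K(w)$ of crowded indices satisfies $\int K(w)\,dw\le M/64$. Choose $w_T\in U_T$ so that $K(w_T)$ is at most the average of $K$ over $U_T$. Write $f_e=f_T+f_T'$, where $f_T'$ collects the bumps that are crowded for $w_T$.

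Let the signs be independent and uniform. The function $|\widehat{\varphi_i}|$ is radial and does not depend on $i$. So, within each annulus, $\|P_T\varphi_i\|_2^2$ is proportional to the measure of $U_T$. Therefore
\[
\mathbb E\sum_T\|P_Tf_T'\|_2^2=\sum_TK(w_T)\|P_T\varphi_1\|_2^2\le\|\varphi_1\|_2^2\int K(w)\,dw\le\frac{|Y|}{64}.
\]
With probability at least $3/4$, we thus have
\begin{equation}\label{bad}
\sum_T\|P_Tf_T'\|_2^2\le|Y|/16.
\end{equation}

\emph{Step 3: a union bound in each sector.}
Let $u=P_Tu$, and use coordinates $x=bw_T+x'$. For almost every $b$, the function $u(b,\cdot)$ has its spectrum in a $(d-1)$-dimensional ball of radius $2W$. Hence
\[
\sup_{x'}|u(b,x')|^2\le CW^{d-1}\int|u(b,x')|^2dx'.
\]
A hyperplane normal to $w_T$ meets the supports of at most $A$ uncrowded bumps. So it meets their union $E_T$ in area at most $CAm^{1-d}$. Summing over the uncrowded indices, we obtain
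\begin{equation}\label{variance}
\sum_i|\langle\varphi_i,u\rangle|^2\le m^{-d}\int_{E_T}|u|^2\le v_0\|u\|_2^2,
\end{equation}
where
\[
v_0=CAm^{1-2d}W^{d-1}=\frac{CL^{3d-3}|Y|}{m^d\lambda(Y)R^{d-1}}.
\]

Fix $T$ and $j\ge1$ elements of $\mathcal D'$. Let $H$ be the complex span of their images under $P_T$. The unit sphere of $H$ has a $1/2$-net of at most $25^j$ points. By (\ref{variance}) and Hoeffding's inequality,
\[
\mathbb P\Big(\sup_{u\in H,\ \|u\|_2\le1}|\langle f_T,u\rangle|>2\sqrt{C_4v_0jL}\Big)\le4\cdot25^je^{-C_4jL/4}.
\]
There are at most $e^{CjL}$ choices of $T$ and of the $j$ elements. For large $C_4$, these probabilities, summed over all choices and all $j$, total at most $1/4$. Fix $e$ for which (\ref{bad}) holds and none of these events occurs.

Let $u\in\Sigma_n$, and let $j_T$ be the number of its terms whose tube meets $T$. Then $\sum_Tj_T\le CnL$. By the Cauchy--Schwarz inequality and (\ref{choice}),
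\[
\sum_T|\langle f_T,P_Tu\rangle|\le C\sum_T\sqrt{v_0j_TL}\,\|P_Tu\|_2\le C\sqrt{v_0nL^2}\,\|u\|_2\le\tfrac14|Y|^{1/2}\|u\|_2,
\]
provided that $C_1$ is large. By (\ref{bad}), the same bound holds for $\sum_T|\langle f_T',P_Tu\rangle|$. Thus $|\langle f_e,u\rangle|\le\frac12\|f_e\|_2\|u\|_2$, which implies $\|f_e-u\|_2^2\ge\frac34|Y|$.

Finally $\chi f_e=f_e$. So (\ref{high}) and (\ref{ug}) give
\[
\|\chi(f_e-g)\|_2\ge\|P_\Omega f_e-P_\Omega(\chi g)\|_2\ge\|f_e-u_g\|_2-\tfrac14|Y|^{1/2}\ge\tfrac12|Y|^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $r\le d/2$. Replace each neuron by an element of $\mathcal D$, and round the outer coefficients to multiples of $e^{-CL}$. This gives a $1/n$-net of $\mathcal F_{\sigma,n,B}$ with at most $e^{CnL}$ elements. The theorem follows from Lemma \ref{entropy} and $\V_r(S)\le C|S|$.

Let $r>d/2$, so that $\alpha r/d=1/2$. Choose $Y$ and $R$ attaining the maximum in (\ref{V}), and take $m$ and $e$ from Proposition \ref{key}. Since $\lambda(Y)R^{d-1}\le\sqrt d$ and $n\ge N^d$, the minimality of $m$ gives $m^d\lambda(Y)R^{d-1}\le2^dC_1nL^{3d}$.

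The set $\mathcal F_{\sigma,n,B}$ is not invariant under scaling, so we apply the proposition with $B$ replaced by $B'=(nB)^{C_5}$. This changes $L$ only by a constant factor. As $\lambda(Y)R^{d-1}\ge cN^{-d}$, we have $m\le CnL^3$. Hence, for $C_5$ large in terms of $r$ and for $n$ large, $c^{-1}m^rg\in\mathcal F_{\sigma,n,B'}$ whenever $g\in\mathcal F_{\sigma,n,B}$, where $c$ is the constant in (\ref{test}). For $f=cm^{-r}f_e$ we therefore get
\[
\|f-g\|_\infty\ge\frac c2\,m^{-r}\Big(\frac{|Y|}{|Y^R|}\Big)^{1/2}\ge c'L^{-3r}\Big(\frac{\V_r(S)}n\Big)^{r/d}.\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition \ref{deep} and the corollaries}

\begin{proof}[Proof of Proposition \ref{deep}]
The function $\omega(u)=\sigma(u)-\sigma(u-1)$ decays exponentially, and $\sum_{j\in\Z}\omega(u-j)=1$. Let $S$ have $s$ cells, and put $m=N\lceil(n/s)^{1/d}\rceil$. For $j\in\Z^d$, let $p_j$ be the Taylor polynomial of $f$ of degree $k$ at $j/m$. It vanishes unless $j/m\in S$, so at most $s(m/N+1)^d\le3^dn$ of these polynomials are nonzero. Moreover,
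\[
\Big|f(x)-\sum_jp_j(x)\prod_{i=1}^d\omega(mx_i-j_i)\Big|\le C\sum_j\|x-j/m\|^re^{-c\|mx-j\|}\le Cm^{-r},
\]
and $m^{-r}\le(|S|/n)^{r/d}$.

Each nonzero term is a polynomial of degree at most $k+d$, with bounded coefficients, in the $2d$ bounded quantities $x_i$ and $\omega(mx_i-j_i)$. It is thus a combination, with bounded coefficients, of at most $C$ powers of fixed linear forms in these quantities. Since $\sigma$ is analytic and not a polynomial, there is $b_0$ with $\sigma^{(\kappa)}(b_0)\ne0$ for all $\kappa\ge0$. For bounded $u$ and $\kappa\le k+d$,
\[
u^\kappa=\frac1{h^\kappa\sigma^{(\kappa)}(b_0)}\sum_{i=0}^\kappa(-1)^{\kappa-i}\binom\kappa i\sigma(b_0+ihu)+O(h).
\]
In the first hidden layer we compute each $\omega(mx_i-j_i)$ exactly, and each $x_i$ up to $O(h)$ by the case $\kappa=1$. In the second we compute the powers. Each term costs at most $C$ parameters and has error $O(h)$. Taking $h=m^{-r}/n$ proves the upper bound.

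For the lower bound, delete the neurons with no outgoing weight. Each layer then has at most $n$ neurons, so there are at most $e^{C_ln\log n}$ patterns of nonzero parameters. Since $\sigma$ is bounded and Lipschitz, the output is $(nB)^{C_l}$-Lipschitz in the parameters. Rounding them gives a $1/n$-net with at most $e^{C_ln\log(nB)}$ elements. The same remains true after multiplying the output weights by any factor up to $(nB)^C$. Lemma \ref{entropy} now applies.
\end{proof}

In both uses of Lemma \ref{entropy}, its hypothesis is to be verified for the normalized family $c^{-1}m^r\mathcal G$, with $c$ as in (\ref{test}) and $m$ as in its proof, since this is the family that is compared with $f_e$. There $c^{-1}m^r\le(nB)^C$. So the normalization only replaces $B$ by $(nB)^C$, and the nets constructed above have the required cardinality.

\begin{proof}[Proof of Corollary \ref{cor1}]
Under Assumption 2, combine Theorem \ref{upper} with (\ref{Vbounds}).

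For the ReLU, let $m$ run over the powers of $2$ with $1\le m\le(n/|S|)^{1/d}$, and note that $m\le n$. Put $F_1=\Phi*f$, and $F_m=(\Phi_m-\Phi_{m/2})*f$ for $m\ge2$. The difference of $f$ of order $k+1$, with step $1/m$ in a coordinate direction, is $O(m^{-r})$. It vanishes outside a set of measure $(k+2)|S|$. Also $\max_j|e^{i\xi_j/m}-1|\ge c$ for $m/4\le\|\xi\|\le m$. So Plancherel's theorem gives $\|F_m\|_2\le Cm^{-r}|S|^{1/2}$ for $m\ge2$, and this is trivial for $m=1$.

The hat function $H(u)=(1-|u|)_+$ is a combination of three ReLUs, and $\widehat H\ge c$ on $[-2,2]$. Apply Lemma \ref{radon} with $z=0$, and divide by $\widehat H$ on the Fourier side. This gives
\[
F_m(x)=\iint a(w,b)H(mw\cdot x-b)\,db\,dw,\qquad\|a\|_2^2\le Cm^{d-2r}|S|.
\]
For $x\in I^d$, only $|b|\le\sqrt dm+1$ contributes. Use Lemma \ref{sample} with one stratum and $q=n$. Here $v\le1$ and $\nu(\Theta)\le Cn$, so the error is $\lessapprox m^{d/2-r}(|S|/n)^{1/2}$. Since $r\le d/2$, this is $\lessapprox(|S|/n)^{r/d}$. Sum over $m$, and remove the logarithms from the error as in Theorem \ref{upper}.
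\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Put $V^*=\rho^\alpha\max\{\mu,\mu^{d(1-\alpha)}\}$. Then (\ref{phase}) equals $(V^*/n)^{r/d}$.

We first show that $\V_r(S)\le CV^*$ whenever $S$ has at most $s$ cells. Let $Y\subset S$. By (\ref{lamR}) with $R=1/N$ and with $R=1$, we have $\lambda(Y)\le C\mu$. By (\ref{lamR}) and $|Y^R|\ge cR^d$, we have $|Y^R|\ge cR^{d-1}\max\{R,\lambda(Y)\}$. The expression $\lambda\max\{R,\lambda\}^{-\alpha}$ is nondecreasing in $\lambda$. So each term in (\ref{V}) is at most
\[
C\rho^\alpha\mu\,R^{(d-1)(1-\alpha)}\max\{R,\mu\}^{-\alpha}.
\]
This is nondecreasing for $R\le\mu$, and is a power of $R$ on $[\mu,1]$. Its maximum is attained at $R=\mu$ or $R=1$, and is at most $CV^*$.

Now let $f\in\Lip(N,s,r,c_0)$. Extend it across the face $x_1=0$ by the usual reflection $\sum_{j=1}^{k+1}a_jf(-x_1/j,x_2,\dots,x_d)$, where $\sum_ja_j(-1/j)^i=1$ for $0\le i\le k$. Treat the other faces in the same way. Multiply by a fixed smooth function that equals $1$ on $I^d$ and is supported in $(-1,2)^d$. The result is $(r,C)$-smooth and is supported in at most $Cs$ cubes of the $1/N$-grid. The map $x\mapsto(x+(3,\dots,3))/8$ takes these to cells of the $8N$-partition inside $[1/4,3/4]^d$. Theorem \ref{upper}, with $8^dn$ in place of $n$, gives the upper bound.

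For the lower bound, let $R\in\{\mu,1\}$, so that $RN$ is an integer. Put $\kappa=\lfloor s^{1/d}\rfloor\le RN$. In the $4N$-partition, choose $\kappa^d$ cells inside $[1/4,3/4]^d$ that form a cubic lattice with a spacing of $\lfloor RN/\kappa\rfloor$ cells. Let $Y$ be their union. It lies in at most $s$ cells of the $N$-partition. Also $c\rho\le|Y|\le\rho$ and $|Y^R|\le CR^d$. Summing over the lattice, and using $d\ge2$, gives
\[
\int_Y\int_Y\frac{dx\,dy}{\|x-y\|}\le CN^{1-2d}\Big(s+\frac{s^2}{RN}\Big).
\]
Hence $\lambda(Y)\ge c\min\{s/N,R\}=c\mu$, and $\V_r(Y)\ge c\mu R^{d-1}(\rho/R^d)^\alpha$. For one of the two choices of $R$ this is at least $cV^*$. Apply Theorem \ref{lower} with $4^dn$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Here constants may depend on $a$. Note that $|S|$ is comparable to $N^{\beta-d}$. A set $Y\subset S$ is covered by $C|Y^R|R^{-d}$ balls of radius $R$, so $|Y|/|Y^R|\le C(NR)^{\beta-d}$. As in the preceding proof, $\lambda(Y)\le CN^{-(1-\beta)_+}$. Thus each term in (\ref{V}) is at most
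\[
CN^{-(1-\beta)_+}R^{d-1}(NR)^{-(d-\beta)\alpha}.
\]
If $\beta\ge1$, this is largest at $R=1$. If $\beta<1$, it is largest at $R=1$ or at $R=1/N$, and its value at $R=1/N$ is $CN^{\beta-d}$. Hence $\V_r(S)\le C\max\{|S|,N^{-(1-\beta)_+}|S|^\alpha\}$.

Conversely, summing over dyadic shells gives $\lambda(S)\ge cN^{-(1-\beta)_+}/\log(2N)$. Taking $Y=S$ and $R=1$ in (\ref{V}), and using (\ref{Vbounds}), proves the matching lower bound. Finally, the exponent $(d-\beta)(1-\alpha)-(1-\beta)_+$ is positive exactly when $\alpha<\min\{1,(d-1)/(d-\beta)\}$. This is the stated condition on $r$.
\end{proof}

\end{document}
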